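\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fb}{\mathfrak b}
\newcommand{\nonM}{{\rm non}({\cal M})}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\title{\Large\bf A sharp cardinal bound for local assumptions in a set-valued Ekeland variational principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{124mm}
{\bf Abstract.} From his revised pre-order principle, Qiu (arXiv: 1405.1522) derived a set-valued Ekeland variational principle whose perturbation contains a closed convex set on which every continuous seminorm is dominated by a positive functional. He assumed that the image space $Y$ is $l^\infty$-complete and that the sum of each value of the objective map and the ordering cone is closed. Keeping his other assumptions, we determine how far these two can be weakened in terms of the number of seminorms of $Y$. The answer is a cardinal $\fl$, defined by means of K\"othe sequence spaces. With fewer than $\fl$ seminorms, local completeness and vectorial closedness suffice. With $\fl$ seminorms, neither assumption can in general be replaced by its local version, even for maps on $[0,1]$. We prove that $\fb\le\fl\le\nonM$ and that each inequality is consistently strict. Moreover, whether local closedness suffices for $Y=\R^{\omega_1}$ is independent of ZFC.
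\end{minipage}
\end{center}

\section*{\large\bf 1. Introduction}

In [15], Qiu used a revised pre-order principle to obtain set-valued Ekeland variational principles (briefly, EVPs) with perturbations $p(x,x')H$. Here $p$ is a generalized distance and $H$ is a convex subset of the ordering cone $D$ of a locally convex space $Y$. In [15, Theorems 4.4 and 4.5] the set $H$ is bounded, and the closedness assumptions on the objective map $f$ may be replaced by local closedness. In [15, Theorem 4.6], which extends [8, Theorem 3.5(i)] and [14, Theorem 4.3], the set $H$ may be unbounded, provided that each continuous seminorm is dominated on $H$ by a positive functional. No local version of this theorem is given. It requires $Y$ to be $l^\infty$-complete and the sets $f(x)+D$ to be closed. We ask whether local completeness or local closedness would be enough, the other assumptions being unchanged.

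In this paper, we show that both questions have the same threshold, a cardinal $\fl$. If the topology of $Y$ is generated by fewer than $\fl$ seminorms, both replacements can be made at once, and even vectorial closedness suffices (Theorem 3.1). The same is true for all (LF)-spaces and (DF)-spaces. With $\fl$ seminorms, each replacement by itself has a counterexample on $[0,1]$ (Theorems 4.1 and 4.2). The cardinal $\fl$ lies between the bounding number $\fb$ and the least size $\nonM$ of a non-meagre set (Theorem 2.1). One might expect that $\fl=\fb$, because a single passage to a local limit, as in the proof of [15, Theorem 4.4], stops working at $\fb$. However, local limits can be iterated, and we construct a model in which $\fb<\fl$. In the random real model, $\fl<\nonM$ (Theorems 5.1 and 5.2). All consistency statements are relative to the consistency of ZFC.

The later papers [6, 16] develop EVPs with set perturbations under weaker boundedness assumptions, and closedness conditions of algebraic type already occur in [14]. To our knowledge, the two questions above have not been settled before. The bounding number has long been used in the theory of locally convex spaces (see [17]), and $\nonM$ is related to barrelled subspaces in [4]. Our two estimates for $\fl$ are in the spirit of those works. The sources of the other methods are indicated where they are used.

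\section*{\large\bf 2. A cardinal defined by local closures}

By a space we mean a real separated locally convex space $Y$, with dual $Y^*$. We write $\chi(Y)$ for the least infinite cardinal $\kappa$ such that at most $\kappa$ seminorms generate its topology.

A sequence $(y_k)$ converges {\it locally} to $y$ if $\{r_k(y_k-y)\}$ is bounded for some positive numbers $r_k\to\infty$. After passing to a subsequence, we may take $r_k=4^k$. A set is {\it locally closed} if it contains the local limits of its sequences. The {\it local closure} of a set is its smallest locally closed superset. A set $A$ is {\it vectorially closed} (see [1, 14]) if $y\in A$ whenever $y+\epsilon_kv\in A$ for all $k$, where $v\in Y$ and $0\le\epsilon_k\to0$. Thus
$$\mbox{closed}\ \Longrightarrow\ \mbox{locally closed}\ \Longrightarrow\ \mbox{vectorially closed}.$$

A sequence $(y_n)$ is {\it absolutely summable} if $\sum_nq(y_n)<\infty$ for each continuous seminorm $q$. The space $Y$ is {\it $l^\infty$-complete} if $\sum_n\theta_ny_n$ converges for every such sequence and every $\theta\in l^\infty$. It is {\it locally complete} if the span of each closed bounded absolutely convex set is complete under the gauge of that set. Complete spaces are $l^\infty$-complete, and $l^\infty$-complete spaces are locally complete (see [13]). A linear subspace of a complete space is locally complete iff it is locally closed (see [11, Section 5.1]).

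Let $\N=\{1,2,\dots\}$. We denote by $c_{00}$ the finitely supported sequences, by $e_n$ the unit vectors, and by $\one_A$ the indicator of $A\subset\N$. Put $\one=\one_\N$ and $\rho=(2^{-n})_n$. Sequences are ordered coordinatewise. A {\it weight family} is a subset $P$ of the positive cone $l^1_+$ with $\rho\in P$. It defines the complete K\"othe space
$$\lambda(P)=\Big\{\theta\in\R^\N:\ q_s(\theta):=\sum_ns_n|\theta_n|<\infty,\ \forall s\in P\Big\},$$
whose topology is generated by the seminorms $q_s$. Note that $\one\in\lambda(P)$.\medskip

{\bf Definition 2.1.} Let $L(P)$ be the local closure of $c_{00}$ in $\lambda(P)$. We call $P$ {\it tame} if $\one\in L(P)$. The least cardinality of a weight family which is not tame is denoted by $\fl$.\medskip

Recall that $\fb$ is the least size of a subset of $\N^\N$ which is unbounded under eventual domination. Also, $\nonM$ is the least size of a non-meagre subset of $\R$, or equivalently of $l^1$. Both cardinals lie between $\aleph_1$ and $\mathfrak c=2^{\aleph_0}$ (see [3]).\medskip

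{\bf Theorem 2.1.} {\sl The cardinal $\fl$ is well defined, and $\fb\le\fl\le\nonM$.}\medskip

{\bf Proof.} Let $|P|<\fb$. For $s\in P$, choose $g_s\in\N^\N$ with $\sum_{n>g_s(k)}s_n\le2^{-k}$ for all $k$. Some $g\in\N^\N$ eventually dominates every $g_s$. Then $\{2^k(\one-\one_{[1,g(k)]})\}$ is bounded in $\lambda(P)$, so $P$ is tame.

Now let $W\subset l^1$ be non-meagre and put $P=\{|w|:w\in W\}\cup\{\rho\}$. If $B\subset\lambda(P)$ is bounded, the functionals $w\mapsto\theta_nw_n$ $(\theta\in B,\ n\in\N)$ on $l^1$ are bounded at each point of $W$. By the Banach--Steinhaus theorem, $B$ is bounded in $l^\infty$. Hence local convergence in $\lambda(P)$ implies uniform convergence, and $L(P)\subset c_0$. Thus $P$ is not tame. In particular, $l^1_+$ is not tame.\eop

The last part of the next lemma adapts a familiar argument from Banach lattices.\medskip

{\bf Lemma 2.1.} {\sl $L(P)$ is a locally complete linear subspace of $\lambda(P)$. It is solid, i.e., $\theta\in L(P)$ and $|\theta'|\le|\theta|$ imply $\theta'\in L(P)$. If $\theta^k\in L(P)$ and $\theta^k\to\theta$ locally, then, after passing to a subsequence, there is $w\in L(P)$ with $|\theta-\theta^k|\le2^{-k}w$ for all $k$.}\medskip

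{\bf Proof.} Write $L=L(P)$. For $\zeta\in c_{00}$, the set $\{\theta:\theta+\zeta\in L\}$ is locally closed and contains $c_{00}$, so it contains $L$. The same argument now applies to every $\zeta\in L$, giving $L+L\subset L$. For $b\in l^\infty$, the set $\{\theta:b\theta\in L\}$ is also locally closed and contains $c_{00}$. So $L$ is a solid linear subspace. It is locally complete because it is locally closed in $\lambda(P)$.

For the last assertion, we may assume that $q_s(\theta-\theta^k)\le C_s4^{-k}$ for all $s\in P$ and all $k$. The series $w=\sum_k2^k|\theta-\theta^k|$ converges in $\lambda(P)$. Its partial sums belong to $L$, and its $m$-th remainder has $q_s$-seminorm at most $C_s2^{-m}$. Hence $w\in L$.\eop

A space $Y$ belongs to the class $\mathfrak G$ of Cascales and Orihuela [5] if $Y^*=\bigcup\{E_a:a\in\N^\N\}$, where $E_a\subset E_b$ for $a\le b$ and every countable subset of each $E_a$ is equicontinuous. This class contains all metrizable spaces, (LF)-spaces and (DF)-spaces.\medskip

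{\bf Lemma 2.2.} {\sl Let $Y$ be locally complete, and suppose that $\chi(Y)<\fl$ or $Y\in\mathfrak G$. For every absolutely summable sequence $(y_n)$ in $Y$, there is a tame weight family $P$ such that $\sum_n\theta_ny_n$ converges in $Y$ for all $\theta\in L(P)$. In particular, $Y$ is $l^\infty$-complete.}\medskip

{\bf Proof.} It suffices to find a tame $P$ such that, for every $q$ in a generating family of seminorms, $(q(y_n))_n$ is dominated by a multiple of a member of $P$. Indeed, $T\theta=\sum_n\theta_ny_n$ then defines a continuous linear map from $\lambda(P)$ into the completion of $Y$. Since $Y$ is locally closed in its completion, $T^{-1}(Y)$ is locally closed. It contains $c_{00}$, hence $L(P)$. Moreover, $L(P)\supset l^\infty$ by tameness and solidity.

If $\chi(Y)<\fl$, let $P$ consist of $\rho$ and the sequences $(q(y_n))_n$, where $q$ runs through a generating family of size at most $\chi(Y)$.

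Let $Y\in\mathfrak G$. Put $s(a)_n=\sup\{|\varphi(y_n)|:\varphi\in E_a\}$, with $\sup\emptyset=0$. These suprema can be computed over a countable subset of $E_a$, so $s(a)\in l^1_+$ by equicontinuity. For a finite sequence $\sigma$ in $\N$, let $s(\sigma)$ be the coordinatewise supremum of $s(b)$ over all $b$ extending $\sigma$.

We claim that each $a\in\N^\N$ has an initial segment $\sigma$ with $s(\sigma)\in l^1$. Suppose not. The extensions of a finite sequence form an upward directed set. So, for each $r$, there is $b^r$ which agrees with $a$ on $[1,r]$ and satisfies $\|s(b^r)\|_1>r$. Then $b=\sup_rb^r$ belongs to $\N^\N$ and $\|s(b)\|_1=\infty$, a contradiction.

There are countably many $\sigma$. Hence there is a strictly positive $w\in l^1$ such that every summable $s(\sigma)$ is dominated by a multiple of $w$. By the claim, $(y_n/w_n)$ is weakly bounded, and therefore bounded. We may take $P=\{\rho,w\}$, which is tame by Theorem 2.1.\eop

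For metrizable spaces and (DF)-spaces, the existence of such a $w$ is classical. It follows from Pietsch's property (B), see [12, Section 1.5].

\section*{\large\bf 3. A set-valued EVP under local assumptions}

We first fix the setting of [15]. Let $X$ be a separated uniform space and let $p:X\times X\to[0,\infty)$. Call $(x_n)$ {\it $p$-Cauchy} if $p(x_n,x_m)\to0$ as $m>n\to\infty$. The function $p$ is a {\it q-distance} if it has the following properties:

(q1) \ $p(x,z)\le p(x,y)+p(y,z)$ for all $x,y,z$;

(q2$'$) \ each $p$-Cauchy sequence $(x_n)$ is Cauchy, and it converges to $u$ if $p(x_n,u)\to0$;

(q3) \ for each $x$, there is at most one $z$ with $p(x,z)=0$.

Let $D$ be a convex cone in a space $Y$, and let $D^+$ be the set of functionals in $Y^*$ which are nonnegative on $D$. Let $H\subset D\setminus\{0\}$ be nonempty and convex, and let $f:X\to2^Y\setminus\{\emptyset\}$. Put
$$S(x)=\{x'\in X:\ f(x)\subset f(x')+p(x,x')H+D\}.$$

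{\bf Definition 3.1.} The data $(X,p,D,H,f,x_0)$ are {\it admissible} in $Y$ if $p$ is a q-distance, $S(x_0)\ne\emptyset$, and the following conditions hold.

(B0) \ If $(x_n)\subset S(x_0)$ is $p$-Cauchy and $S(x_{n+1})\subset S(x_n)\subset S(x_0)$ for all $n$, then $p(x_n,u)\to0$ for some $u\in X$.

(B1$'$) \ $H$ is closed, and for each continuous seminorm $q$ there is $\xi_q\in D^+\setminus\{0\}$ with $q\le\xi_q$ on $H$.

(B2$'$) \ $f(S(x_0))\subset M+D$ for some bounded set $M$.

(B3) \ If $x_n\to u$ and $f(x_n)\subset f(x_{n+1})+D$ for all $n$, then $f(x_n)\subset f(u)+D$ for all $n$.\medskip

We say that $f$ has $D$-closed, $D$-locally closed or $D$-vectorially closed values if all the sets $f(x)+D$ have the corresponding property. By [15, Theorems 4.6 and 4.7], conclusions (a) and (b) below hold for admissible data when $Y$ is $l^\infty$-complete and $f$ has $D$-closed values.

We shall use the following special case of the revised pre-order principle.\medskip

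{\bf Lemma 3.1.} (see [15, Theorem 2.1]) {\sl Let $\preceq$ be a transitive relation on $X$, put $S(x)=\{x':x'\preceq x\}$, and let $S(x_0)\ne\emptyset$. Let $\eta:X\to\R\cup\{\pm\infty\}$ be monotone with respect to $\preceq$. Assume:

{\rm (A)} $\eta$ is finite and bounded below on $S(x_0)$;

{\rm (B)} for each $x\in S(x_0)$, at most one $z\in S(x)$ has $\eta(z)=\eta(x)$;

{\rm (C)} $\bigcap_nS(x_n)\ne\emptyset$ whenever $x_n\in S(x_{n-1})$ for all $n\ge1$.

\noindent Then some $\hat x\in S(x_0)$ satisfies $S(\hat x)\subset\{\hat x\}$.}\medskip

{\bf Theorem 3.1.} {\sl Let $Y$ be a locally complete space with $\chi(Y)<\fl$ or $Y\in\mathfrak G$. Let $(X,p,D,H,f,x_0)$ be admissible in $Y$, and let $f$ have $D$-vectorially closed values. Then some $\hat x\in X$ satisfies

{\rm (a)} $f(x_0)\subset f(\hat x)+p(x_0,\hat x)H+D$;

{\rm (b)} $f(\hat x)\not\subset f(x)+p(\hat x,x)H+D$ for every $x\ne\hat x$.}\medskip

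{\bf Proof.} The relation $x'\in S(x)$ is transitive, by (q1) and because $H$ is a convex subset of $D$. As $H$ is closed and $0\notin H$, some continuous seminorm is at least $1$ on $H$. So (B1$'$) provides $\xi\in D^+$ with $\xi\ge1$ on $H$. For $\eta(x)=\inf\xi(f(x))$, we have
$$x'\in S(x)\ \Longrightarrow\ \eta(x')+p(x,x')\le\eta(x).\eqno(3.1)$$
Thus $\eta$ is monotone. Condition (A) follows from (B2$'$), and (B) follows from (3.1) and (q3). It remains to verify (C).

Let $x_n\in S(x_{n-1})$ for all $n\ge1$. By (3.1) and (A), the sequence is $p$-Cauchy. By (B0) and (q2$'$), there is $u$ with $p(x_n,u)\to0$ and $x_n\to u$. Put $A=f(u)+D$. By (B3), $f(x_n)\subset A$ for all $n$. We show that $u\in S(x_1)$. The same argument applies to each tail of the sequence, so this will prove (C).

Fix $v_1\in f(x_1)$ and put $t_n=p(x_n,x_{n+1})$. As in [15], choose successively $v_{n+1}\in f(x_{n+1})$ and $h_n\in H$ such that
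$$v_n-t_nh_n\in v_{n+1}+D.\eqno(3.2)$$
For each continuous seminorm $q$, conditions (B1$'$) and (B2$'$) give
$$\sum_nq(t_nh_n)\le\xi_q(v_1)-\inf\xi_q(f(S(x_0)))<\infty.$$
By Lemma 2.2, there is a tame $P$ such that $T\theta=\sum_n\theta_nt_nh_n$ defines a linear map $T:L(P)\to Y$.

Let $0\le\theta\in L(P)$. Then $\tau=\sum_n\theta_nt_n\le\xi(T\theta)<\infty$. If $\tau=0$, then $T\theta=0$. Otherwise, $T\theta/\tau$ is a limit of convex combinations of the $h_n$. In both cases,
$$T\theta\in\Big(\sum_n\theta_nt_n\Big)H\subset D.\eqno(3.3)$$

Define the truncation $(\pi\theta)_n=\min\{1,\max\{0,\theta_n\}\}$. By solidity, $\pi$ maps $L(P)$ into itself. Consider the set
$$E=\{\theta\in L(P):\ v_1-T(\pi\theta)\in A\}.$$
If $\theta$ is supported in $[1,N]$, then $v_1-T(\pi\theta)\in v_{N+1}+D\subset A$ by (3.2). Hence $c_{00}\subset E$.

Next we show that $E$ is locally closed. Let $\theta^k\in E$ converge locally to $\theta$. Then $\theta\in L(P)$, and by Lemma 2.1 we may assume that $|\theta-\theta^k|\le2^{-k}w$ with $w\in L(P)$. Consequently, $\zeta^k=\pi\theta^k-\pi\theta+2^{-k}w$ is a nonnegative element of $L(P)$. By (3.3),
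$$v_1-T(\pi\theta)+2^{-k}Tw=\big(v_1-T(\pi\theta^k)\big)+T\zeta^k\in A+D=A.$$
Since $A$ is vectorially closed, $\theta\in E$.

It follows that $E=L(P)$. As $P$ is tame, $\one\in E$, that is, $v_1\in A+T\one$. By (q1) and $p(x_n,u)\to0$, we have $\sum_nt_n\ge p(x_1,u)$. Using (3.3) again, we obtain
$$v_1\in f(u)+\Big(\sum_nt_n\Big)H+D\subset f(u)+p(x_1,u)H+D.$$
Since $v_1\in f(x_1)$ was arbitrary, $u\in S(x_1)$. Now Lemma 3.1 gives (a) and (b).\eop

{\bf Remark 3.1.} Even for a Banach or Fr\'echet space $Y$, Theorem 3.1 improves [15, Theorem 4.6], since topological closedness of the sets $f(x)+D$ is replaced by an algebraic condition.

\section*{\large\bf 4. Counterexamples and the exact threshold}

By a {\it counterexample in $Y$} we mean admissible data in $Y$ with $X=[0,1]$, $p(x,x')=|x-x'|$, $x_0=1$ and $D$ closed, for which no point satisfies (a) and (b). All our counterexamples come from the following lemma.\medskip

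{\bf Lemma 4.1.} {\sl Let $D\subset Y$ be a closed convex cone on which every continuous seminorm is dominated by a member of $D^+$. Let $\xi\in D^+$, $A\subset Y$ and $g:(0,1]\to A$ satisfy

{\rm (i)} $\xi(g(x))=x-1$ and $g(x)-g(x')\in D$ for $0<x'\le x\le1$;

{\rm (ii)} $A=A+D\subset M+D$ for some bounded set $M$;

{\rm (iii)} $\xi(y)>-1$ for every $y\in A$.

\noindent Put $H=\{y\in D:\xi(y)=1\}$, $f(0)=A$, and $f(x)=\{g(x)\}$ for $x>0$. These data form a counterexample in $Y$. The set $f(x)+D$ is closed for $x>0$ and equals $A$ for $x=0$.}\medskip

{\bf Proof.} The last assertion and conditions (B0), (B1$'$) and (B2$'$) are clear, and $1\in S(1)$. By (i) and (iii), $\inf\xi(f(x))=x-1$ on $[0,1]$. Hence $f(x)\subset f(x')+D$ holds iff $x'\le x$. This proves (B3).

We have $0\notin S(1)$, because $\xi(g(1))=0$ while $\xi>0$ on $A+H+D$. So a point $\hat x$ satisfying (a) is positive. But then $g(\hat x)-g(\hat x/2)\in(\hat x/2)H$ by (i), which contradicts (b).\eop

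A counterexample in a closed subspace of $Y$ is also a counterexample in $Y$. Indeed, the functionals in (B1$'$) extend by the Hahn--Banach theorem. Each of the three closedness properties of the values is preserved as well.\medskip

{\bf Theorem 4.1.} {\sl There are counterexamples of each of the following kinds:

{\rm (1)} with $D$-closed values, in a locally complete space $Y$ with $\chi(Y)\le\fl$;

{\rm (2)} with $D$-locally closed values, in the product space $(l^1)^{\fl}$;

{\rm (3)} with $D$-vectorially closed values, in $\R^{\fl}$;

{\rm (4)} with $D$-locally closed values, in $\R^{\mathfrak c}$.}\medskip

{\bf Proof.} Let $P$ be a weight family which is not tame. In (1)--(3) we take $|P|=\fl$, and in (4) we take $P=l^1_+$. We may assume that $P$ contains every $e_n$, since adding them does not change $\lambda(P)$ or its topology. Write $L=L(P)$, $\langle s,\theta\rangle=\sum_ns_n\theta_n$ and $\theta^-=\max\{-\theta,0\}$.

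For $0<x\le1$, define $g(x)\in c_{00}$ by
$$g(x)_n=-2^n\cdot{\rm length}\big([2^{-n},2^{1-n}]\cap[x,1]\big).$$
Then $g$ is increasing, $-\one\le g(x)\le0$, and $\langle\rho,g(x)\rangle=x-1$.\smallskip

(1) and (2). Let $Y$ be either $L$ or $\lambda(P)$, and let $D$ be its cone of nonnegative sequences. On $D$, each $q_s$ coincides with the positive functional $\langle s,\cdot\rangle$. Put $\xi=\langle\rho,\cdot\rangle$ and
$$A=\{\theta\in Y:\ \theta\ge-\one,\ \theta^-\in L\}.$$
Clearly $g$ takes values in $A$ and (i) holds. By solidity, (ii) holds with $M=\{\theta\in L:-\one\le\theta\le0\}$. If $\theta\in A$ and $\xi(\theta)\le-1$, then $\theta=-\one$, so $\one\in L$. This is impossible, and (iii) follows. Thus Lemma 4.1 applies.

If $Y=L$, then $A=\{\theta\in L:\theta\ge-\one\}$ is closed in $Y$. This proves (1). If $Y=\lambda(P)$, then $A$ is locally closed, because $q_s(\theta^--\zeta^-)\le q_s(\theta-\zeta)$ and $L$ is locally closed. The map $\theta\mapsto(s\theta)_{s\in P}$ is an isomorphism of $\lambda(P)$ onto a complete, hence closed, subspace of $(l^1)^P$. This proves (2).\smallskip

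(3). Let $Y=\R^P$. Define linear maps $J:\lambda(P)\to Y$ and $K:Y\to\R^\N$ by
$$(J\theta)(s)=\langle s,\theta\rangle,\qquad(K\varphi)_n=\varphi(e_n).$$
Then $KJ$ is the identity. Let $D$ be the closure of $\{J\theta:0\le\theta\in c_{00}\}$. It contains $J\theta$ for all nonnegative $\theta\in\lambda(P)$. All coordinates are nonnegative on $D$, so every continuous seminorm is dominated on $D$ by a member of $D^+$. The inequalities $\sum_{n\le N}s_n\psi(e_n)\le\psi(s)$ pass to the closure. Hence
$$0\le K\psi\in\lambda(P)\quad\mbox{and}\quad q_s(K\psi)\le\psi(s),\qquad\forall\psi\in D,\ s\in P.\eqno(4.1)$$
Put $\xi(\varphi)=\varphi(\rho)$ and
$$A=\{\varphi\in-J\one+D:\ (K\varphi)^-\in L\}.$$
The path $J\circ g$ lies in $A$ and satisfies (i), and (ii) holds with $M=\{-J\one\}$. Suppose that $\varphi=-J\one+\psi\in A$ and $\xi(\varphi)\le-1$. Then $\psi(\rho)=0$, so $K\psi=0$ by (4.1). This gives $\one=(K\varphi)^-\in L$, a contradiction. So (iii) holds and Lemma 4.1 applies.

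To see that $A$ is vectorially closed, let $\varphi+\epsilon_kv\in A$ with $\epsilon_k\to0$. We may assume that all $\epsilon_k>0$. Since $D$ is closed, $\varphi\in-J\one+D$. By (4.1), both $K\varphi$ and $K\varphi+\epsilon_1Kv$ belong to $\lambda(P)$, and hence so does $Kv$. Therefore $(K\varphi+\epsilon_kKv)^-\to(K\varphi)^-$ locally in $\lambda(P)$, and $\varphi\in A$.\smallskip

(4). Use the construction of (3) with $P=l^1_+$. Every $\psi\in D$ is nonnegative, additive and positively homogeneous on $l^1_+$. So it extends to a positive linear functional on $l^1$, which is necessarily bounded. Thus $-J\one+D\subset J(l^\infty)$.

Let $\varphi_k\in A$ converge locally to $\varphi$. Then $\varphi\in-J\one+D$. For suitable $r_k\to\infty$, the numbers $r_k\langle s,K\varphi_k-K\varphi\rangle$ are bounded for each $s\in l^1_+$. By the uniform boundedness principle, $\{r_k(K\varphi_k-K\varphi)\}$ is bounded in $l^\infty$. Hence $(K\varphi_k)^-\to(K\varphi)^-$ locally in $\lambda(P)$, and $\varphi\in A$. So $A$ is locally closed.\eop

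We say that {\it the EVP holds in $Y$} for a given kind of values if, for all admissible data in $Y$ with values of that kind, some point satisfies (a) and (b).\medskip

{\bf Theorem 4.2.} {\sl For an infinite cardinal $\kappa$, the following are equivalent:

{\rm (i)} $\kappa<\fl$;

{\rm (ii)} the EVP holds for $D$-vectorially closed values in every locally complete space $Y$ with $\chi(Y)\le\kappa$;

{\rm (iii)} the EVP holds for $D$-closed values in every such space;

{\rm (iv)} the EVP holds for $D$-locally closed values in $(l^1)^\kappa$;

{\rm (v)} the EVP holds for $D$-vectorially closed values in $\R^\kappa$;

{\rm (vi)} every locally complete space $Y$ with $\chi(Y)\le\kappa$ is $l^\infty$-complete.}\medskip

{\bf Proof.} By Theorem 3.1 and Lemma 2.2, (i) implies (ii) and (vi). Clearly (ii) implies (iii), (iv) and (v). Suppose that $\kappa\ge\fl$. Then (iii), (iv) and (v) fail, by Theorem 4.1 and the observation preceding it. Finally, let $P$ be a weight family of size $\fl$ which is not tame. The sequence $(e_n)$ is absolutely summable in $L(P)$ and has no sum there. So (vi) fails.\eop

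{\bf Corollary 4.1.} {\sl The statement that the EVP holds in $\R^{\omega_1}$ for $D$-locally closed values is independent of ZFC.}\medskip

{\bf Proof.} If $\fb>\aleph_1$, for example under Martin's axiom and $\mathfrak c>\aleph_1$, it is true by Theorems 2.1 and 3.1. Under the continuum hypothesis (CH), it is false by Theorem 4.1(4).\eop

\section*{\large\bf 5. Strictness of the estimates for the threshold}

We now show that neither inequality in Theorem 2.1 can be proved to be an equality. For forcing, we refer to [2, 3]. We need the following preservation theorem.\medskip

{\bf Lemma 5.1.} (see [7] and [2, Section 6.5]) {\sl Let ${\cal H}\subset\N^\N$ be unbounded, and suppose that each countable subset of ${\cal H}$ is eventually dominated by a member of ${\cal H}$. Consider a finite support iteration of ccc posets, of limit length. If ${\cal H}$ remains unbounded at every proper initial stage, then it remains unbounded at the end.}\medskip

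The poset below makes $\one$ a local limit of local limits of finitely supported sequences. Steps 2 and 3 follow the compactness method of Miller [10], in the form isolated by Mej\'{\i}a [9]. The additional difficulty is that the mass of a sequence of weights may escape to infinity.\medskip

{\bf Theorem 5.1.} {\sl It is consistent with ZFC that $\fb=\aleph_1<\fl$.}\medskip

{\bf Proof.} For $s\in l^1_+$ and $A\subset\N$, write $s(A)=\sum_{n\in A}s_n$. A {\it stem} is a finite, possibly empty, sequence $\sigma=((I_1,c_1),\dots,(I_l,c_l))$. Here the $I_j$ are consecutive nonempty finite intervals of $\N$ beginning at $1$, and $c_j\in\N$ is called the colour of $I_j$. Given $k\in\N$, assign the colour $k$ to all points outside these intervals. Let $\sigma^k(i)$ be the set of all points which then have colour $i$.

A {\it promise} is a pair $(s,i_0)$ or a triple $(s,i,j_0)$, where $s\in l^1_+$ and $i_0,i,j_0\in\N$. We say that the triple {\it restricts} the colour $i$. Let $\mathbb Q$ consist of the pairs $(\sigma,F)$, with $\sigma$ a stem and $F$ a finite set of promises, for which some $k\in\N$ satisfies the following:

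(c1) \ no triple in $F$ restricts $k$;

(c2) \ $s(\sigma^k(i))<2^{-i}$ whenever $(s,i_0)\in F$ and $i\ge i_0$;

(c3) \ $s(I_j)<2^{-j}$ whenever $(s,i,j_0)\in F$, $j_0\le j\le l$ and $c_j=i$.

\noindent Such a $k$ is called a {\it free colour}. A condition $(\sigma',F')$ extends $(\sigma,F)$ if $\sigma$ is an initial segment of $\sigma'$ and $F\subset F'$. Two conditions with the same stem and a common free colour are compatible, since we may unite their sets of promises. Hence $\mathbb Q$ is ccc.\smallskip

{\it Step 1. After forcing with $\mathbb Q$, and in any further extension, every weight family consisting of ground model weights is tame.}

Let $k$ be a free colour of $(\sigma,F)$, and let $k'$ be any colour not restricted by $F$. Append to $\sigma$ an interval of colour $k$ with a large right endpoint $m$. Then $k'$ is a free colour for the new stem and $F$. Indeed, (c3) is unaffected. In (c2), only the set of colour $k'$ can grow, and its $s$-mass increases by at most $s((m,\infty))$.

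Thus stems can be lengthened, and the free colour can be made different from any given $i$. After that, we can add a promise $(s,i,j_0)$ with $j_0$ larger than the length of the stem. We can also add $(s,i_0)$, with $i_0$ larger than the free colour and all colours in the stem.

By density, a generic filter yields a partition of $\N$ into intervals $I_j$ with colours $c_j$. Put $A_i=\bigcup\{I_j:c_j=i\}$. Every ground model $s\in l^1_+$ satisfies
$$s(A_i)\le2^{-i}\quad\mbox{for all large }i,\eqno(5.1)$$
and, for each fixed $i$,
$$s(I_j)\le2^{-j}\quad\mbox{for all large }j\mbox{ with }c_j=i.\eqno(5.2)$$
Let $P$ be a weight family consisting of such weights. By (5.2), the indicators of $A_i\cap(I_1\cup\dots\cup I_j)$ converge locally to $\one_{A_i}$ in $\lambda(P)$ as $j\to\infty$. So $\one_{A_i}\in L(P)$. By (5.1), $\one_{A_1}+\dots+\one_{A_i}\to\one$ locally. Hence $P$ is tame.\smallskip

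{\it Step 2. $\mathbb Q$ is a union of countably many sets $Q$ with the following property: for each sequence in $Q$, there is a condition all of whose extensions are compatible with infinitely many terms of the sequence.}

A set $Q$ is specified by a stem $\sigma$, a free colour $k$, an integer $C$, and a finite list of the integer entries of the promises. We require all weights to have norm at most $C$. We also require a margin of at least $1/C$ in the finitely many inequalities of (c2) and (c3) which involve nonempty sets. These countably many sets cover $\mathbb Q$.

Let $(\sigma,F_n)\in Q$ for $n\in\N$. Pass to a subsequence along which each of the listed weights converges coordinatewise. Let $F$ consist of the promises with the limit weights. By Fatou's lemma and the margin, $(\sigma,F)$ is a condition.

Let $(\sigma',F')$ be an extension of $(\sigma,F)$ with free colour $k'$. Suppose that $\sigma'$ has length $l'$ and covers $[1,m]$. For integers $m<a<b$, let $\tau$ be $\sigma'$ followed by the interval $(m,a]$ of colour $k'$ and the interval $(a,b]$ of colour $k$. The second interval will absorb the escaping mass. We claim that, for large $n$ and suitable $a,b$, the pair $(\tau,F'\cup F_n)$ is a condition with free colour $k'$. This will prove the required compatibility.

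Condition (c1) holds because $F_n$ restricts the same colours as $F$, and $F\subset F'$.

Consider the promises in $F'$. We have $\tau^{k'}(i)\subset(\sigma')^{k'}(i)$ for $i\ne k$, and $\tau^{k'}(k)\subset(\sigma')^{k'}(k)\cup(a,\infty)$. In (c3), the only new inequalities which may be required have the form $s((a,b])<2^{-l'-2}$. We can therefore fix $a$, independently of $n$, so that (c2) and (c3) hold for $F'$ and every $b>a$.

Now consider the promises in $F_n$. They restrict neither $k$ nor $k'$, so (c3) concerns only intervals of $\sigma'$. These finitely many strict inequalities hold for the limit weights, hence for $F_n$ when $n$ is large. For $i=k$, condition (c2) follows from $\tau^{k'}(k)\subset\sigma^k(k)$, because $k$ is a free colour of $(\sigma,F_n)$.

For $i\ne k$, the set $\tau^{k'}(i)$ consists of $B_i=(\sigma')^{k'}(i)\cap[1,a]$, together with $(b,\infty)$ if $i=k'$. The sets $B_i$ are finite, and only finitely many are nonempty. The required inequalities $s(B_i)<2^{-i}$ hold for the limit weights, hence for $F_n$ when $n$ is large. For each such $n$, choose $b$ so large that adding $(b,\infty)$ to $B_{k'}$ preserves them. The claim is proved.\smallskip

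{\it Step 3. $\mathbb Q$ preserves every unbounded family ${\cal H}\subset\N^\N$.}

Let $\dot g$ be a name for an element of $\N^\N$. For each $Q$ from Step 2 and each $n$, there is an integer $g_Q(n)$ such that no member of $Q$ forces $\dot g(n)>g_Q(n)$. Otherwise, choose for each $m$ a member of $Q$ forcing $\dot g(n)>m$. Extending the condition given by Step 2 so as to decide $\dot g(n)$, we get a contradiction.

The countably many functions $g_Q$ have a common eventual bound. So some $h\in{\cal H}$ exceeds each $g_Q$ infinitely often. No member of any $Q$ can force $h(n)\le\dot g(n)$ for all $n\ge n_0$, whatever $n_0$ is. Thus it is forced that $\dot g$ does not eventually dominate $h$.\smallskip

{\it Step 4. The iteration.}

Start with CH, and let ${\cal H}$ be the ground model $\N^\N$. Iterate $\mathbb Q$, as defined at each stage, $\omega_2$ times with finite support. The iteration is ccc, so cardinals are preserved. By Step 3 and Lemma 5.1, ${\cal H}$ remains unbounded. Hence $\fb=\aleph_1$. Any $\aleph_1$ weights in the final model belong to a common intermediate model. By Step 1, every weight family of size at most $\aleph_1$ is tame.\eop

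{\bf Theorem 5.2.} {\sl If $\aleph_2$ random reals are added to a model of CH by a measure algebra, then $\fl=\aleph_1<\nonM$ in the extension.}\medskip

{\bf Proof.} In this model, $\nonM=\aleph_2$ (see [3]). Let $P$ be the ground model $l^1_+$, which has size $\aleph_1$. We show that $P$ is not tame.

In the extension, put $L_0=c_{00}$. For $0<\gamma<\omega_1$, let $L_\gamma$ be the set of local limits in $\lambda(P)$ of sequences from $\bigcup_{\beta<\gamma}L_\beta$. Then $L(P)=\bigcup_{\gamma<\omega_1}L_\gamma$. Identify names for real numbers with random variables, and let $\mu$ be the underlying probability. We prove by induction on $\gamma$ that
$$\mbox{if }\dot\theta\in L_\gamma\mbox{ is forced, then }\dot\theta_n\to0\mbox{ in probability}.\eqno(5.3)$$

For $\gamma=0$ this is clear. Let $\gamma>0$. Choose names $\dot\theta^k$ such that it is forced that $\dot\theta^k\in\bigcup_{\beta<\gamma}L_\beta$ and that $\{4^k(\dot\theta-\dot\theta^k)\}$ is bounded. For fixed $k$, partition the probability space into countably many events, each of which forces $\dot\theta^k\in L_\beta$ for one $\beta<\gamma$. For each event, apply the induction hypothesis to the name which equals $\dot\theta^k$ on that event and $0$ elsewhere. It follows that $\dot\theta^k_n\to0$ in probability as $n\to\infty$.

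Suppose that (5.3) fails. Then there is $\delta>0$ such that $\mu(|\dot\theta_n|>2\delta)>2\delta$ for infinitely many $n$. In the ground model, choose $n_1<n_2<\cdots$ with
$$\mu\big(|\dot\theta_{n_k}-\dot\theta^k_{n_k}|>\delta\big)>\delta,\quad\forall k.\eqno(5.4)$$
The weight $s=\sum_k2^{-k}e_{n_k}$ belongs to $P$. Hence it is forced that
$$|\dot\theta_{n_k}-\dot\theta^k_{n_k}|\le2^kq_s(\dot\theta-\dot\theta^k)\to0.$$
This means almost sure convergence, which contradicts (5.4). So (5.3) holds.

If an event of positive probability forced $\one\in L_\gamma$, the name equal to $\one$ on that event and $0$ elsewhere would violate (5.3). Thus $\one\notin L(P)$.\eop

{\bf Remark 5.1.} The second passage to a local limit in Theorem 5.1 cannot be avoided. Take an unbounded family of $\fb$ strictly increasing functions $h$, and let $P$ consist of $\rho$ and the weights $\sum_k2^{-k}e_{h(k)}$. Suppose that $\theta^k\in c_{00}$ and $\{4^k(\one-\theta^k)\}$ is bounded in $\lambda(P)$. Then, for each $h$, the point $h(k)$ lies in the finite support of $\theta^k$ for all large $k$. This contradicts unboundedness. So $\one$ is not a local limit of a sequence from $c_{00}$, although $P$ is tame in the model of Theorem 5.1.\medskip

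{\bf Remark 5.2.} We do not know whether $\fl$ coincides with a cardinal characteristic that has been studied before. Also, for $D$-locally closed values in the particular spaces $\R^\kappa$, our results show only that the least $\kappa$ at which the EVP fails lies between $\fl$ and $\mathfrak c$.

\bigskip
\noindent{\bf References}
\begin{description}
\small
\item{[1]} M. Ad\'an, V. Novo, Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness, European J. Oper. Res., 149 (2003), 641-653.

\item{[2]} T. Bartoszy\'nski, H. Judah, Set Theory: On the Structure of the Real Line, A K Peters, Wellesley, 1995.

\item{[3]} A. Blass, Combinatorial cardinal characteristics of the continuum, in: Handbook of Set Theory, Springer, Dordrecht, 2010, 395-489.

\item{[4]} W. Brian, C. Stuart, Small-dimensional normed barrelled spaces, preprint.

\item{[5]} B. Cascales, J. Orihuela, On compactness in locally convex spaces, Math. Z., 195 (1987), 365-381.

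\item{[6]} A. H. Hamel, C. Z\u{a}linescu, Minimal element theorems revisited, arXiv: 1805.12193.

\item{[7]} H. Judah, S. Shelah, The Kunen--Miller chart (Lebesgue measure, the Baire property, Laver reals and preservation theorems for forcing), J. Symbolic Logic, 55 (1990), 909-927.

\item{[8]} C. G. Liu, K. F. Ng, Ekeland's variational principle for set-valued functions, SIAM J. Optim., 21 (2011), 41-56.

\item{[9]} D. A. Mej\'{\i}a, Matrix iterations with vertical support restrictions, in: Proceedings of the 14th and 15th Asian Logic Conferences, World Sci., 2019, 213-248.

\item{[10]} A. W. Miller, Some properties of measure and category, Trans. Amer. Math. Soc., 266 (1981), 93-114.

\item{[11]} P. P\'erez Carreras, J. Bonet, Barrelled Locally Convex Spaces, North-Holland, Amsterdam, 1987.

\item{[12]} A. Pietsch, Nuclear Locally Convex Spaces, Springer, Berlin, 1972.

\item{[13]} J. H. Qiu, Local completeness and dual local quasi-completeness, Proc. Amer. Math. Soc., 129 (2001), 1419-1425.

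\item{[14]} J. H. Qiu, A pre-order principle and set-valued Ekeland variational principle, J. Math. Anal. Appl., 419 (2014), 904-937; arXiv: 1311.4951.

\item{[15]} J. H. Qiu, A revised pre-order principle and set-valued Ekeland variational principle, arXiv: 1405.1522.

\item{[16]} J. H. Qiu, Ekeland variational principles with set-valued objective functions and set-valued perturbations, arXiv: 1708.05126.

\item{[17]} S. A. Saxon, L. M. S\'anchez Ruiz, Optimal cardinals for metrizable barrelled spaces, J. London Math. Soc., 51 (1995), 137-147.
\end{description}
\end{document}
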